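# Spurious local minima of brickwall circuits up to exponential depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative fluctuation of Zhang, Zhu and Wang predicts that a brickwall circuit acquires bad local minima at a constant depth and loses them once it is overparametrized. We prove lower bounds on how long local minima survive in open one-dimensional brickwall circuits on $N$ qubits, with every gate ranging over $\mathrm{SU}(4)$. For the zero-field Ising chain, a spurious local minimum exists at every depth between a constant and $c\,2^N$. For a two-body ferromagnet with long-range couplings, the same holds with energy error $N$. This depth exceeds, by a factor of order $N$, the depth at which the circuit prepares all states and its effective dimension saturates. For the polarization Hamiltonian $-\sum_j Z_j$ and every $0<\delta<1$, we construct a local minimum with error at least $(1-\delta)N$ at every depth between $D_\delta$ and $2^{c_\delta N}$, where the constants depend only on $\delta$. All these minima are exact. We do not estimate how often randomly initialized training finds them.

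## 1 Introduction

Variational quantum algorithms search for a ground state by tuning the gates of a circuit. Even when the circuit can express the target, the search can fail because the landscape is flat [2] or because it contains local minima of high energy [3]. The usual remedy for the second problem is overparametrization: gates are added until the rank of the quantum Fisher information (QFI) stops growing [4].

Zhang, Zhu and Wang [1] proposed to track these effects with one number, the relative fluctuation (RF). For brickwall circuits it suggests a learnable phase at very small depth, a long unlearnable phase, and a return to learnability at exponential depth. It predicts bad local minima even for a sum of single-qubit fields. They explain the return by parameter counting: with as many parameters as Hilbert space dimensions, a descent direction should always be available. This leaves open whether the predicted minima exist, and how early any improved criterion could declare them gone.

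Earlier rigorous results address other regimes. Anschuetz and Kiani [3] count local minima in a random-field model of shallow circuits. Exact minima are known for specially designed instances [5, 6], for a shallow circuit with restricted gates [7], and in certain control problems [8]. The closest work is that of Nemkov, Kiktenko and Fedorov [9]. Under barren plateau assumptions they find approximate local minima in deep circuits of polynomial size, and they conjecture exact ones that optimize few Hamiltonian terms. Numerical evidence of traps in brickwall circuits appears in Ref. [10]. In the other direction, Wiedmann et al. [11] give a convergence theorem that assumes local surjectivity at every parameter point. We know of no published construction of an exact spurious minimum in a fully parametrized brickwall circuit of exponential depth.

In this work, we construct such minima in open brickwall circuits. For two ferromagnets they persist up to $\Omega(N2^N)$ parameters, well past the saturation of the QFI rank. For the polarization Hamiltonian, any fixed relative error below one is attained or exceeded throughout a range from constant depth to $2^{\Omega(N)}$. The idea is to treat a change of parameters as a collection of faults, and to build a circuit that detects them.

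## 2 Basic setup

A brickwall circuit of depth $D$ acts on $|0\rangle^{\otimes N}$ in $2D$ steps. Odd steps have gates on the bonds $(1,2),(3,4),\dots$, and even steps on $(2,3),(4,5),\dots$. Each gate ranges independently over $\mathrm{SU}(4)$, so there are $M=15(N-1)D$ parameters. The cost is $C=\langle\psi|H|\psi\rangle$, where $\psi$ is the output state.

A *local minimum* is a choice of gates with a neighborhood in which $C$ is nowhere smaller. Its *error* is its cost minus the ground energy. It is *spurious* if it is not a global minimum. We work directly with the gates, so the results hold for every continuous surjective parametrization of $\mathrm{SU}(4)$, including the Cartan decomposition.

For $H=\sum_j\lambda_jh_j$ with Pauli strings $h_j$, Ref. [1] defines the fluctuation and the RF by
$$
\sigma=\frac{\sqrt{\operatorname{Var}[C]}}{\|\boldsymbol\lambda\|_1},\qquad \tilde\sigma=\sqrt{2M_{\rm eff}}\;\sigma ,
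$$
where $M_{\rm eff}$ is the maximal QFI rank. We take the variance over Haar-random gates.

We use three Hamiltonians,
$$
H_{\rm Ising}=-\sum_{j=1}^{N-1}Z_jZ_{j+1},\qquad H_Z=-\sum_{j=1}^NZ_j,
$$
$$
H_{\rm hub}=-(Z_1+Z_N)\sum_{j=2}^{N-1}Z_j-\frac12\sum_{j=1}^NZ_j .
$$
The first two are benchmarks of Ref. [1]. The identity circuit prepares a ground state of all three, so expressibility is never the obstacle.

## 3 Local minima in deep circuits

**Theorem 1.** *There are absolute constants $D_0$ and $c>0$ such that, whenever $D_0\le D\le c\,2^N$, the brickwall cost has a local minimum with error $2$ for $H_{\rm Ising}$, and a local minimum with error $N$ for $H_{\rm hub}$.*

The proof is in Appendix B. We cut the chain into three intervals and set the gates across the cuts to the identity. Reaching a ground state then requires perturbing these gates. The difficulty is that perturbations at different times can cancel at first order and leave higher-order terms that lower the energy. We prevent this with a shift register, which records every such perturbation as a different excitation. Perturbations inside an interval need no record, because the proof allows an arbitrary unitary there. Each step therefore uses up only a constant number of the $2^N$ basis states, although it contains about $N/2$ gates.

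These minima are metastable spin configurations. The Hamiltonian $H_Z$ has none, and its minima have a different origin.

**Theorem 2.** *For every $0<\delta<1$ there are constants $D_\delta$ and $c_\delta>0$ such that, whenever $D_\delta\le D\le2^{c_\delta N}$, the brickwall cost for $H_Z$ has a local minimum with error at least $(1-\delta)N$.*

The proof is in Appendix C. At this minimum a small fraction of the qubits, the *flags*, end in $|0\rangle$. The others form a maximally entangled state. To gain energy one must reduce their entanglement, and every small change that does so costs more energy on the flags than it gains.

The entanglement is fixed by a transversal gate between code blocks, an idea suggested by the rigidity behind the Eastin–Knill theorem [12]. The inputs are checked by bilateral hashing [13], and qubits are moved by swap networks [14]. The final expansion follows the criterion for exact minima proposed in Sec. III E of Ref. [9].

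## 4 Consequences for the relative fluctuation

### 4.1 Overparametrization

We compare the brickwall circuit with a single block ranging over $\mathrm{SU}(2^N)$.

**Corollary 3.** *Let $H$ be $H_{\rm Ising}$ or $H_{\rm hub}$. There is a constant $c_1$ such that, for large $N$ and $c_12^N/N\le D\le c\,2^N$, both ansatzes prepare every state and have $M_{\rm eff}=2^{N+1}-2$. The ratio of their RFs tends to one as $N\to\infty$. The brickwall cost has a spurious local minimum, and the cost of the single block has none.*

**Proof.** Every $N$-qubit state can be prepared on a chain, without ancillas, in depth $O(2^N/N)$ [15, Theorem 7]. The map from gates to states is thus onto, and Sard's theorem gives a point of full rank.

For each fixed $t$, Haar-random brickwall circuits are $\varepsilon$-approximate $t$-designs at depth $O(N+\log(1/\varepsilon))$ [16]. In our range the variance therefore differs from its Haar value $\|\boldsymbol\lambda\|_2^2/(2^N+1)$ by a doubly exponentially small amount.

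The single block maps openly onto the unit sphere, where every local minimum of $\langle\psi|H|\psi\rangle$ is global. Theorem 1 gives the remaining claim. ∎

The same argument applies to each fixed moment of the cost. Higher moments, which Ref. [1] suggests as a refinement, also separate the two ansatzes by only doubly exponentially small amounts.

### 4.2 The return to learnability

Using the plain count $M$ in place of $M_{\rm eff}$, Ref. [1] places the return to learnability at
$$
M_{\rm cross}=\frac{\|\boldsymbol\lambda\|_1^2}{\|\boldsymbol\lambda\|_2^2}\Big(2^{N-1}+\frac12\Big).
$$
For $H_{\rm Ising}$ the prefactor is $N-1$. One might hope to remove it, since a state has only $2^{N+1}-2$ real parameters. Theorem 1 gives spurious minima at $M=\Omega(M_{\rm cross})$. Hence no criterion that guarantees their absence can improve on $M_{\rm cross}$ by more than a constant factor for this model.

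### 4.3 Transition to bad local minima

The RF data in Ref. [1] place the onset of bad local minima for $H_Z$ near depth four. Theorem 2 proves that minima far above the ground energy do appear at a depth independent of $N$. Our constants are large, so it does not confirm the value four.

## 5 Discussion

Saturation of the effective dimension is a statement about generic parameters, and fluctuations are averages. The examples above show that neither excludes local minima, even in the standard fully trainable ansatz.

A local minimum of a real-analytic function is stable under gradient flow [17], so each of our minima traps an open set of initial points. We have no useful bound on the measure of this set, and we do not claim that most local minima are of this kind. Our results are therefore compatible with RF being a good guide to typical training. It remains open whether spurious minima of the brickwall circuit disappear at depth $O(2^N)$.

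## References

[1] H.-K. Zhang, C. Zhu and X. Wang, *Predicting quantum learnability from landscape fluctuation*, arXiv:2406.11805.

[2] J. R. McClean et al., Nat. Commun. **9**, 4812 (2018).

[3] E. R. Anschuetz and B. T. Kiani, Nat. Commun. **13**, 7760 (2022).

[4] M. Larocca et al., Nat. Comput. Sci. **3**, 542 (2023).

[5] L. Bittel and M. Kliesch, Phys. Rev. Lett. **127**, 120502 (2021).

[6] X. You and X. Wu, *Exponentially many local minima in quantum neural networks*, ICML (2021).

[7] H.-Y. Huang et al., *Learning shallow quantum circuits*, arXiv:2401.10095.

[8] P. de Fouquieres and S. G. Schirmer, Infin. Dimens. Anal. Quantum Probab. Relat. Top. **16**, 1350021 (2013).

[9] N. A. Nemkov, E. O. Kiktenko and A. K. Fedorov, *Barren plateaus are swamped with traps*, arXiv:2405.05332.

[10] H.-K. Zhang, C. Zhu, S. Liu, S.-X. Zhang and T. Xiang, *Absence of poor local minima in matrix product states*, arXiv:2606.09988.

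[11] M. Wiedmann et al., *On the convergence of the variational quantum eigensolver and quantum optimal control*, arXiv:2509.05295.

[12] B. Eastin and E. Knill, Phys. Rev. Lett. **102**, 110502 (2009).

[13] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin and W. K. Wootters, Phys. Rev. A **54**, 3824 (1996).

[14] I. D. Kivlichan et al., Phys. Rev. Lett. **120**, 110501 (2018).

[15] P. Yuan, J. Allcock and S. Zhang, *Does qubit connectivity impact quantum circuit complexity?*, arXiv:2211.05413.

[16] F. G. S. L. Brandão, A. W. Harrow and M. Horodecki, Commun. Math. Phys. **346**, 397 (2016); J. Haferkamp, Quantum **6**, 795 (2022).

[17] P.-A. Absil and K. Kurdyka, Syst. Control Lett. **55**, 573 (2006).

[18] A. M. Steane, IEEE Trans. Inf. Theory **45**, 1701 (1999).

## A Preliminaries: stations and walls

Each minimum will be a Clifford *reference circuit* with output $\psi_*$. In the local estimates below, $N$ and $D$ are fixed, and $o(\cdot)$ refers to the gates tending to their reference values. We ignore global phases, and qubits keep their names when the reference circuit swaps them.

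A Pauli string inserted in the reference circuit propagates to a Pauli string $E$ at the output, and we use the same symbol for both. Its *syndrome* records which stabilizers of $\psi_*$ it anticommutes with. We call Hermitian Pauli strings $E_a$ *separated* if the vectors $E_a\psi_*$ are orthonormal for the real inner product $\operatorname{Re}\langle\cdot|\cdot\rangle$. This holds when any two either have different syndromes or give vectors differing by a factor $\pm i$.

We repeatedly use a consequence of the inverse function theorem. If some subspaces together span the Lie algebra of a unitary group, then every element near the identity is a product, in any prescribed order, of exponentials of small elements of these subspaces.

We cut the chain into intervals called *stations*, divided by *walls*. Walls start on bonds that carry gates at odd steps. A gate across a wall is a *contact*, and its reference value is the identity. A gate within a station is *internal*. A contact near the identity has the form
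$$
(u\otimes v)\exp\Big(i\sum_{P,Q\in\{X,Y,Z\}}\eta_{PQ}\,P\otimes Q\Big). \tag{A.1}
$$
We absorb $u$ and $v$ into the next gates, which will always be internal. The nine strings $P\otimes Q$ are the *generators* of the contact. A contact in step 1 acts only on $|00\rangle$, so for it we keep just the generators $X\otimes X$ and $X\otimes Y$.

**Lemma S1.** *For $m\ge2$ there is a depth-two circuit $F$ of invertible linear gates on neighboring bits that permutes the nonzero vectors of $\mathbb F_2^m$ in one cycle.*

**Proof.** Take a primitive polynomial $z^m+\alpha_1z^{m-1}+\dots+\alpha_{m-1}z+1$. Let $g_i$ act on bits $i,i+1$ by $(u,v)\mapsto(v+\alpha_iu,u)$. Then $g_{m-1}\cdots g_1$ is a companion matrix of this polynomial, so it has one cycle on nonzero vectors. Since $g_i$ and $g_j$ commute for $|i-j|\ge2$, all orderings of the product are conjugate, by the usual argument for Coxeter elements of a path. Take the odd gates followed by the even ones. ∎

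As a quantum circuit, $F$ fixes $|0^m\rangle$ and satisfies $FX^yF^\dagger=X^{Fy}$.

**Lemma S2.** *There is an even constant $K_0$ with the following property. Let $K\ge K_0$ be even and $K<D\le2^m$. Give a wall a passive guard of $2K$ qubits on one side and an active guard of $m+7$ qubits on the other. There are internal Clifford gates on the guards that take the zero state to itself, such that the generators of all contacts at this wall are separated. Each generator flips at least one output qubit of each guard, and no qubit outside the guards.*

**Proof.** Number the active sites $0,-1,\dots$ and the passive sites $1,2,\dots$. Divide steps $3,\dots,2D$ into $J\ge2$ *rounds*, each of length $2k$ for some integer $k\in[K/2,K]$.

*Passive side.* Step 2 creates Bell pairs on $(1,2),\dots,(2K-1,2K)$. In a round of length $2k$, every gate within the sites $1,\dots,2k$ is a SWAP. This reverses their order, so partners are adjacent again afterwards. The $k$ contacts of the round meet the qubits that began it at $1,3,\dots,2k-1$, which belong to different pairs. The gates of step $2D$ also reset all pairs to $|00\rangle$.

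*Active side.* Nearest the wall are seven qubits: three *probes* $p_1,p_2,p_3$, their three Bell partners, and a spare. Behind them is a register in $|0^m\rangle$. The spare takes the contact of step 1. Meanwhile the pair of $p_1$ is created on $(-2,-1)$, and step 2 swaps $p_1$ to site 0. The other two pairs are created in round 1.

During round $j$ one probe $q_j$ rests at site 0. For $j<J$ we alternate between $p_1$ and $p_2$, and we set $q_J=p_3$. For $1<j<J$ the probe is *dressed* beforehand by
$$
W=\Lambda_Z(X^{e_1})\,\Lambda_X(X^{e_2}),\qquad \Lambda_P(R)=\frac{1+P}2+\frac{1-P}2R .
$$
Here $P$ acts on the probe, and $e_1,e_2$ are the unit vectors of the two nearest register qubits. Up to sign, $W^\dagger PW=PX^{y(P)}$, where $y(X)=e_1$, $y(Z)=e_2$ and $y(Y)=e_1+e_2$.

In round $j$ the guard does the following, omitting any operation that does not apply:

1. Undress $q_{j-1}$ with $FW^\dagger F^\dagger$.
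2. Apply $F$ to the register.
3. Dress $q_{j+1}$ and bring it to site $-1$.
4. Swap it to site 0 in the last step of the round.

In round $J$ it also resets the pairs of $p_1$ and $p_2$. It brings the partner of $p_3$ to site $-1$, and step $2D$ resets that pair.

The circuit $F$ has depth two, and everything else involves boundedly many sites near the wall. So these operations fit in a round if $K_0$ is large enough. Dressings of different probes commute, since they act on the register only through $X$ operators. Each dressing is therefore cancelled exactly by its undressing, and the guard ends in the zero state.

*Syndromes.* Insert $P\otimes Q$ at a contact of round $j$. At the output, the excited probe pair identifies $q_j$ and $P$. The register holds $F^{J-j+1}y(P)$ if $1<j<J$, and zero otherwise. By Lemma S1, $J\le2^m$ and $q_1\ne q_J$, these data identify $j$. The excited passive pair then identifies the contact within the round, and $Q$.

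The two generators of step 1 excite a passive pair and the spare, which no other generator flips. Their vectors differ by a factor $i$. ∎

Qubits outside the guards are called *data*. Theorem 2 needs two ways of moving them.

**Lemma S3.** *If $K\ge K_0m$ and $K_0$ is large enough, the conclusions of Lemma S2 survive the following changes.*

*(a) An even number of rounds, other than the first and last, have length $2K+1$. Each moves one data qubit from the active to the passive station.*

*(b) The wall is opened during the last $b$ steps, with $b$ even. The $b$ data qubits just behind each guard enter an output region, whose gates act only on these $2b$ qubits. In the final step, each gate of the region receives one qubit from each side. The wall has no contacts after it is opened.*

**Proof.** (a) In the preceding round, use $O(m)$ steps to bring the data qubit to site $-1$ and the next probe to site $-2$. The last step of that round swaps the data qubit to site 0. Now move the wall to the bond $(-1,0)$.

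Reverse the sites $0,\dots,2K$ by $2K+1$ steps of SWAPs. In the first of these steps, the active side swaps the new probe to site $-1$. The contacts again meet the qubits that started at $1,3,\dots,2K-1$. The data qubit meets no contact and ends behind the passive guard. After an even number of such rounds the wall has its original parity.

(b) Let the last round have length $2K$ and end just before step $t_1=2D-b+1$. On either side, number the sites by their distance $d\ge1$ from the wall. Let *sweep* $j$ consist of the gates on $(d+1,d)$ at step $t_1+2j-d$, restricted to steps between $t_1-2K$ and $2D$.

Executing the gates sweep by sweep respects their time order. Sweep $j$ starts at distance $2K+2j+1$. By SWAPs, it can carry any one qubit that it reaches to any later site on its route, shifting the qubits it passes outward.

On the passive side, sweeps $-K,\dots,-1$ bring one member of each Bell pair to the wall for the last $K$ contacts. On the active side, they contain the undressing, the last application of $F$ and the resets of the pairs of $p_1,p_2$.

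For $0\le j<b$, sweep $j$ on each side carries the next data qubit to distance $j+1$, arriving just before step $t_1+j$. At that step the output region consists of all sites within distance $j+1$. Its gates are SWAPs until the final step, so the two streams interleave as claimed.

Sweeps $b,b+1,\dots$ end at step $2D$ on the bonds $(b+2,b+1),(b+4,b+3),\dots$. Each fetches the partner of the innermost guard qubit that is still entangled, and resets that pair with its last gate. The syndrome argument of Lemma S2 is unchanged. ∎

## B Proof of Theorem 1

Take $K=K_0$ and three stations. The left station $S_1$ has $2K+1$ sites and the right station $S_3$ has $2K$ or $2K+1$ sites. Each contains a passive guard. The middle station $S_2$ has $m+14$ sites, with $m$ even. It contains two active guards that share one register, each using its own end.

The two walls use the same rounds, and $F$ is applied once per round. Their dressings commute, so Lemma S2 applies to both. Generators at different walls are separated because one excites $S_1$ and the other $S_3$. Since $m\ge N-4K-16$, this works for all $K<D\le2^{N-4K-16}$.

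Include $X$ gates in the last gate on each qubit so that the output is the following basis state $|x\rangle$. For $H_{\rm Ising}$, let $x=0\cdots01\cdots1$, with its domain wall inside the register. For $H_{\rm hub}$, let $x=1\cdots1$. The errors are $2$ and $N$. Write $C_*$ for the energy of $x$.

We claim that changing $x$ only within $S_2$ never lowers the energy. We also claim that the energy rises strictly if $x$ is changed only within $S_1$, only within $S_3$, or by one contact generator.

- For $H_{\rm Ising}$, a change within $S_2$ leaves at least one domain wall. A change within $S_1$, or by a generator of the left wall, puts a 1 in $S_1$. It leaves a 0 in some probe pair of the left guard, and it leaves $S_3$ all ones. This gives at least two domain walls. The right side is symmetric.
- For $H_{\rm hub}$, each listed change leaves at least one end qubit equal to 1. Put $z=\sum_{j=2}^{N-1}Z_j$. If both ends are 1, the energy is $3z/2+1$, which is minimized only by $x$. If exactly one is, the energy is $-z/2\ge-(N-2)/2>C_*$.

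Now perturb all gates, with contact parameters $\eta=(\eta_a)$ as in (A.1). At $\eta=0$ the output is a product over the stations. The derivative in $\eta$ is continuous, so
$$
\psi=\phi_1\otimes\phi_2\otimes\phi_3+i\sum_a\eta_aE_a|x\rangle+o(|\eta|),
$$
where $\phi_i=|x_i\rangle+o(1)$ and $x_i$ is the restriction of $x$ to $S_i$.

Write $\phi_i=\phi_i^0+\xi_i$. Here $\phi_i^0$ is the component on the strings that give energy $C_*$ when substituted for $x_i$ in $x$. For $i=1,3$ it is a multiple of $|x_i\rangle$. Hence $\psi_0=\phi_1^0\otimes\phi_2^0\otimes\phi_3^0$ satisfies $(H-C_*)\psi_0=0$. Define
$$
\xi=\xi_1|x_2\rangle|x_3\rangle+|x_1\rangle\xi_2|x_3\rangle+|x_1\rangle|x_2\rangle\xi_3+i\sum_a\eta_aE_a|x\rangle .
$$
Each of the first three terms changes one station. The generators are separated and each changes two stations. Thus $\|\xi\|^2=\sum_i\|\xi_i\|^2+|\eta|^2$, and consequently $\psi=\psi_0+\xi+o(\|\xi\|)$.

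By the claim, $\xi$ is supported on strings of energy at least $C_*+\gamma$ for some fixed $\gamma>0$. Therefore
$$
C-C_*=\langle\xi|(H-C_*)|\xi\rangle+o(\|\xi\|^2)\ge(\gamma-o(1))\|\xi\|^2\ge0
$$
near the reference circuit. ∎

## C Proof of Theorem 2

### C.1 The reference circuit

Let $n=2^\rho$ be a large constant, fixed below in terms of $\delta$. Take $m$ even with $D\le2^m<4D$, and put $K=K_0m$.

We use the CSS code whose $X$ and $Z$ checks are both the Reed–Muller code $\mathrm{RM}(2,\rho)$ [18]. It encodes $\ell=n-O(\rho^2)$ qubits in a block of $n$. The dual code $\mathrm{RM}(\rho-3,\rho)$ has distance 8, which gives:

**(F1)** Every nonidentity Pauli string of weight at most 7 on a block violates a check.

A *row* consists of $m$ pairs of blocks. Each pair encodes $\ell$ Bell pairs between its first and second block. Call this CSS state $\phi$, and take $n$ rows. *Column* $k$ consists of the $k$th qubit of every block.

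Partition the rows into $I_1,\dots,I_4$, with $|I_3|=|I_4|=2\rho+3$ and $|I_1|=|I_2|$. Choose $A\in\mathrm{GL}_n(\mathbb F_2)$ so that, for every $v$ of weight one or two, both $Av$ and $(A^{-1})^{\mathsf T}v$ are nonzero on $I_3$ and on $I_4$. A uniformly random $A$ fails with probability at most $4n^22^{-2\rho-3}<1$.

Let $T$ apply $|y\rangle\mapsto|Ay\rangle$ to each set of $n$ qubits that occupy the same position in the $n$ rows. It acts within columns. It preserves $\phi^{\otimes n}$, and also the space in which all blocks satisfy their checks. On the row index, it transforms the syndromes of $X$ errors by $A$ and those of $Z$ errors by $(A^{-1})^{\mathsf T}$. Hence:

**(F2)** A Pauli string on at most two rows before $T$ either has zero syndrome, or after $T$ has nonzero syndrome on both $I_3$ and $I_4$.

One *unit* has $2n+6$ stations. From left to right, they are $n$ *sources*, $n$ *column stations* and six *sinks*. Every wall has its own guards, the active one on its left. The sinks will receive the following blocks.

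| Sink | Blocks |
|---|---|
| 1 | first blocks of the rows in $I_1$ |
| 2 | first blocks of the rows in $I_2$ |
| 3 | all blocks of the rows in $I_3$ |
| 4 | second blocks of the rows in $I_1$ |
| 5 | second blocks of the rows in $I_2$ |
| 6 | all blocks of the rows in $I_4$ |

The *input parcel* $(r,k)$ is the intersection of row $r$ and column $k$. The *output parcel* $[s,k]$ is the part of column $k$ bound for sink $s$. A *transfer* moves a whole parcel across one wall, using Lemma S3(a). Within a unit, transfers occur one at a time. The schedule is as follows.

1. Source $r$ prepares row $r$.
2. For $r=n,\dots,1$, and within this for $k=n,\dots,1$, parcel $(r,k)$ travels to column station $k$.
3. The column stations apply $T$.
4. For $s=6,\dots,1$, and within this for $k=n,\dots,1$, parcel $[s,k]$ travels to sink $s$.
5. Sinks 3 and 6 return their rows to the zero state. Every other sink $s$ decodes its blocks into a set $B_s$ of $b=m\ell|I_1|$ logical qubits, leaving its other data in $|0\rangle$.
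6. The walls between sinks 1, 2 and between sinks 4, 5 are opened by Lemma S3(b). The last gates of the output regions are Clifford gates that map $X\otimes X$ and $Z\otimes Z$ to the two single-qubit $Z$ operators.

The output is maximally entangled between $B=B_1\cup B_2$ and $B'=B_4\cup B_5$. All other qubits end in $|0\rangle$, and these are the flags.

A unit has $2mn^2$ data qubits and $O(mn)$ guard qubits. So its flags form a fraction $O(\rho^2/n)$, and we fix $n$ to make this at most $\delta/2$. The schedule takes a number of steps polynomial in $n$ and $m$. It therefore fits in depth $D$ once $D\ge D_\delta$, with ordinary rounds filling the time before item 6. Each wall is crossed by an even number of qubits, because $m$ is even.

Place as many units as possible side by side, with guarded walls between them. Padding needed for parity, and any leftover qubits, count as idle guard qubits. A unit has $O(n^2\log D)$ sites, which is at most $\delta N/2$ when $D\le2^{c_\delta N}$ for a suitable $c_\delta$. The total number $f$ of flags is then at most $\delta N$. The reference cost is $-f$, so its error is at least $(1-\delta)N$.

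It remains to show that this circuit is a local minimum. From now on $B$ and $B'$ denote unions over all units. Let $\Pi$ project onto all flags being zero, and call a Pauli string $E$ *flagged* if $\Pi E\psi_*=0$.

### C.2 A normal form for nearby circuits

First ignore the contacts. Cut the history of each station at the end of each transfer out of it, except that a source is not cut until it has sent its whole row. The internal gates between cuts form a *segment*. The first segment of a source is a *source segment*. The last segment of any station is *final*. The others are *transit segments*, and each ends with one transfer.

Put the source segments first, then the transit segments in the order in which their transfers start, then the final segments, and last the output regions. Every qubit meets its gates in this order, so the circuit is unchanged.

A perturbed segment equals its reference value followed by a unitary $h$ near the identity on its qubits. Going through the segments in order, we factor
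$$
h=g\,\exp\Big(i\sum_a\eta_aE_a\Big)\,w, \tag{C.1}
$$
and absorb $g$ into the next segments that act on its qubits. Below, the guard of a station means all its guard qubits. In the reference circuit it is always in a pure stabilizer state. For each nonzero syndrome of such a state, we choose two Hermitian Pauli strings whose actions on it differ by $i$, and call them the *representatives* of that syndrome.

**Source segments.** Here $g$ is a product of unitaries on the guard and on each input parcel. The factor $w$ fixes the prepared state and can be dropped. The $E_a$ represent all the syndromes and phases of this state that the generators of $g$ do not produce. In particular, each has a nonzero syndrome on the row.

**Transit segments.** Here $g$ is a product of a unitary on the departing parcel and a unitary on everything that stays. The factor $w$ is the identity on the subspace where the guard is in its reference state. The $E_a$ are the strings $G\otimes E$, with $G$ on the guard and $E$ on the data, such that $E$ is nontrivial on the parcel and one of the following holds:

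- $G$ is a representative of a nonzero syndrome;
- $G$ is the identity, and $E$ is also nontrivial on the data that stay.

**Final segments.** Here $g$ acts on $B_s$, and is a phase if the station has no such set. The factor $w$ is the identity on the subspace where the station's flags are zero. The $E_a$ are the strings $G\otimes E$, where $G$ represents a nonzero syndrome of these flags and $E$ is any Pauli string on $B_s$.

In each case the generators of the three factors span the full Lie algebra, so (C.1) exists with all factors near the identity.

Now restore the contacts, in the form (A.1). For a contact at time $t$, let $U_t$ be the product of the earlier gates other than contacts. Let $V_t$ be the product of all source segments and of the transit segments whose transfers have started by time $t$. Placing the contact directly after $V_t$ conjugates it by $V_tU_t^\dagger$.

This operator completes the source segments and any segment whose transfer is in progress, and it undoes the other unfinished segments. It is thus a product of unitaries on the sets of qubits held by the stations at time $t$. Here a sink counts as holding $B_s$ to the end, and the gates of the output regions can be omitted because they commute with the contact. Moving the factors $g$ past the contact can add only the travelling parcel to its support.

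Each contact generator $E_a$ therefore becomes a Hermitian operator $\tilde E_a=E_a+o(1)$. It is supported on two adjacent stations and at most one further parcel per unit involved. For segment generators, put $\tilde E_a=E_a$.

Finally, propagate all these operators to the output through the reference segments. Each remaining $w$ fixes the range of $\Pi$ pointwise. Move them all to the right, where they act trivially on $\psi_*$. We obtain
$$
\psi=(g_B\otimes g_{B'})\,\chi,\qquad \chi=\prod\exp\Big(i\sum_a\eta_a\hat E_a\Big)\psi_* , \tag{C.2}
$$
with one factor for each segment and contact. The operators $\hat E_a$ are Hermitian, and
$$
\hat E_a=E_a+o(1),\qquad \Pi\hat E_a\psi_*=\Pi\tilde E_a\psi_* . \tag{C.3}
$$
Also $\eta=o(1)$, and $g_B,g_{B'}$ tend to the identity.

### C.3 Properties of the generators

**Lemma S4.** *The generators $E_a$ of all segments and contacts are flagged and separated.*

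**Proof.** Contact generators are flagged and mutually separated by Lemmas S2 and S3. Each excites the guards of two stations, whereas a segment generator excites at most one. So it remains to treat segments.

Source generators are flagged by (F2), and final generators by definition. A transit generator has a nonidentity data part $E$ on at most two columns, so it is flagged by (F1). Applying (F1) to a product of two such strings shows that the syndrome determines $E$, up to sign. Generators of one segment are therefore separated, by their choice. Generators of different units excite different flags.

To compare different segments of one unit, we use a consequence of (F1) and (F2):

**(F3)** A nonidentity Pauli string on the input parcel $(r,k)$ acts, after $T$, on both $[3,k]$ and $[6,k]$.

By the schedule, a travelling parcel passes only through empty sources and empty sinks. The transit generators thus fall into four classes.

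1. $E$ acts on two columns $k<k'$. On column $k'$ it lies in one input parcel $(r,k')$, and on column $k$ it lies in rows $r'>r$.
2. $E$ acts on two columns $k<k'$. On column $k$ it lies in one output parcel $[s,k]$, and on column $k'$ it lies in parcels $[s',k']$ with $s'<s$.
3. $E$ acts on one column $k$, and the segment belongs to column station $k$. If the guard is not excited, $E$ acts on at least two output parcels.
4. $E$ lies in one parcel that is passing through a station, and the guard of that station is excited.

*Two transit segments.* In classes 1 and 2, $E$ determines the parcel and the station, hence the segment. No $E$ belongs to both classes: by (F3), class 1 acts on $[6,k']$, and class 2 does not. In class 3, the segment is the one that sends the parcel $[s,k]$ with the largest $s$ on which $E$ acts. In class 4, the guard determines the station, which is not the column station of $E$. The string $E$ determines the parcel, since by (F3) it cannot lie in both an input and an output parcel.

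*A source segment and a transit segment.* If $E$ has the syndrome of a string on row $r$, then by (F1) it is supported on row $r$ before $T$. This excludes class 1, and with (F3) it excludes class 2. In class 4 the guard would have to be that of source $r$, but the parcels passing through this source belong to other rows.

In class 3 the guard must be unexcited, and $E$ lies in $(r,k)$. Then $E$ is a generator of the source's factor $g$. The source generator with this syndrome therefore has the other phase, and the two are separated.

*A final segment and a transit segment.* If $E$ has the syndrome of a string on sink $s$, then by (F1) it is supported on the blocks of sink $s$. This excludes class 1 by (F3), and class 2 directly. In class 3, either a column guard is excited or $E$ acts on two sinks. In class 4 the guard would have to be that of sink $s$, but the parcels passing through it are bound for other sinks. Final generators of the remaining stations have zero data syndrome, unlike $E$.

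*Other pairs.* Different sources have syndromes on different rows before $T$. Different final segments excite the flags of different stations. A source generator excites both sinks 3 and 6, which no final generator does. ∎

**Lemma S5.** *The generators have the following properties.*

*(a) $\Pi\tilde E_a\psi_*=O_a\psi_*$ for some Hermitian operator $O_a$ on $B$.*

*(b) For $j\in B\cup B'$, no product $E_aE_{a'}$ has the syndrome of $Z_j$.*

**Proof.** We begin with an observation, applied separately in each unit. Suppose an unflagged Hermitian Pauli string is, up to phase, a product of a guard string, a string on at most four columns, and a string on at most two rows before $T$. Its guard part has zero syndrome. By (F1) its data part is trivial outside those rows, and by (F2) it acts on $\psi_*$ as $\pm1$. If the rows are replaced by at most two sinks after $T$, then (F1) shows that the data part is supported on those sinks.

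(a) For segment generators the left side vanishes, by Lemma S4. For a contact, expand $\tilde E_a$ in Hermitian Pauli strings with real coefficients. Its support was found in Section C.2, and the observation applies to every unflagged term.

Such a term acts on $\psi_*$ either as $\pm1$ or as a string on two adjacent sinks. Adjacent sinks never include parts of both $B$ and $B'$. So the term acts as a Hermitian operator on $B$ or on $B'$. By maximal entanglement, a Hermitian operator on $B'$ acts on $\psi_*$ as a Hermitian operator on $B$.

(b) Pull $Z_j$ back through the output regions. It is unflagged, and it acts on the state as a Pauli string that is nontrivial on both $B_1$ and $B_2$ of its unit. Suppose $E_aE_{a'}$ is unflagged.

- If neither factor is final, the observation shows that the product has zero syndrome.
- If exactly one is final, the other is not a source generator, because that would excite both sinks 3 and 6. The observation then confines the data part to one sink.
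- If both are final, they belong to the same station, since their flags must cancel.

In every case the product acts on the state as a Pauli string on $B_1$ alone or on $B_2$ alone, up to phase. Since $B$ is maximally mixed, different Pauli strings on $B$ have different syndromes. ∎

### C.4 The energy near the reference circuit

Put $H_{\rm out}=-\sum_{j\in B\cup B'}Z_j$. Each excited flag costs energy 2, so
$$
H_Z\ge-f+2(1-\Pi)+H_{\rm out}.
$$
Let $H'=(g_B\otimes g_{B'})^\dagger H_{\rm out}(g_B\otimes g_{B'})$. It is a sum of traceless Hermitian operators on $B$ and on $B'$, and it equals $H_{\rm out}+o(1)$. By (C.2),
$$
C\ge-f+2\|(1-\Pi)\chi\|^2+\langle\chi|H'|\chi\rangle .
$$
Lemma S4 and (C.3) give $\|(1-\Pi)\chi\|^2=(1+o(1))|\eta|^2$.

Expand the last term in $\eta$, holding $H'$ and the $\hat E_a$ at their actual values.

- The constant term vanishes, because $B$ and $B'$ are maximally mixed.
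- Since $H'$ commutes with $\Pi$, (C.3) and Lemma S5(a) show that the coefficient of $\eta_a$ is $-2\operatorname{Im}\langle\psi_*|H'O_a|\psi_*\rangle$. By maximal entanglement, this matrix element is the normalized trace of a product of two Hermitian operators on $B$. It is real, so the linear term vanishes exactly.
- The quadratic coefficients are combinations of expectations in $\psi_*$ of products of $H'$, $\hat E_a$ and $\hat E_{a'}$. At the reference circuit these vanish by Lemma S5(b). Nearby they are $o(1)$.
- The remainder is $O(|\eta|^3)$, uniformly near the reference circuit.

Altogether,
$$
C\ge-f+(2-o(1))\,|\eta|^2\ge-f
$$
in a neighborhood of the reference circuit, whose cost is $-f$. It is therefore a local minimum, with error $N-f\ge(1-\delta)N$. ∎
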